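# Solving DEA models in one stage without choosing epsilon: How large must the linear program be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-stage model of data envelopment analysis (DEA) returns the two-stage solution if its parameter epsilon is below the effective bound of Podinovski and Bouzdine-Chameeva. Their formula for this bound itself needs the two-stage solution. We ask whether a linear program written directly from the data can avoid this circle while its number of constraints stays independent of the number $n$ of units. We consider all linear programs that have coefficients polynomial in the data, work for all real data in a fixed range, and yield the answer through a continuous function of the data and of their optimal primal and dual solutions. Fix $m$ inputs and $s$ outputs, with $m+s\ge3$, and assume constant returns to scale. If the coefficients are affine in the data, we prove that at least $(n-3)/4$ constraints are needed, however many variables are used, while $n+m+s+2$ suffice. With coefficients of higher degree, $m+s+1$ constraints and $O(n^{m+s-1})$ variables suffice, and this exponent is optimal whenever the degree and the number of constraints are bounded. Under variable returns the optimal exponent is $m+s$. The same lower bounds hold for programs that merely find some epsilon below the effective bound.

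*Keywords:* data envelopment analysis, single-stage optimization, effective bound, lexicographic optimization, lower bounds

## 1. Introduction

In the radial DEA models with constant (CRS) and variable (VRS) returns to scale (Charnes et al. 1978, Banker et al. 1984), a decision making unit (DMU) is usually assessed in two stages. The radial factor is optimized first, and the sum of slacks second (Ali and Seiford 1993). With $m$ inputs and $s$ outputs, each stage has only $m+s$ constraints (one more under VRS), whatever the number $n$ of DMUs. This property is what keeps DEA computations cheap on large samples.

The single-stage model keeps these constraints and adds the sum of slacks, with a small weight $\epsilon$, to the radial objective. Values of $\epsilon$ that keep this program bounded are easy to find (Mehrabian et al. 2000, Amin and Toloo 2004), but they need not give the right answer. Podinovski and Bouzdine-Chameeva (2017) proved that the answer is right precisely when $\epsilon$ is below a positive *effective bound* $\epsilon_o$. They compute $\epsilon_o$ from the results of both stages, and leave open how to find or approximate it without these results.

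This suggests a more basic question. Can $\epsilon$ be dispensed with altogether? That is, is there one linear program, written directly from the data, that always gives the two-stage answer and has as few constraints as the usual model? Such a program could use any number of auxiliary variables and need not resemble an existing DEA model.

Earlier work does not settle this. Debreu (1954) observed that the lexicographic order has no real-valued representation, but this concerns objective functions and not auxiliary variables and constraints. Suitable weights exist for each individual lexicographic linear program (Sherali and Soyster 1983), and for integer data they can be bounded by determinants (see, e.g., Sugishita and Carvalho 2025). Charnes et al. (1993) handle the infinitesimal inside the simplex method, and Färe and Charles (2018) avoid it by passing to a directional distance function. Finally, the envelopment and multiplier constraints can be joined in one program, a standard device used in DEA by Sueyoshi and Sekitani (2007). This removes $\epsilon$ but adds a constraint for every DMU.

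We determine the cost of removing $\epsilon$ for linear programs with polynomial coefficients that must work for all real data in a fixed range, with the answer read off continuously. If the data enter affinely, the number of constraints must grow linearly with $n$, so the standard device is optimal up to a constant factor. If products of data are allowed, one extra constraint is enough, because the program can be made to select its own $\epsilon$. Our program of this kind has $O(n^{m+s-1})$ variables under CRS. We prove that no program of bounded degree with a bounded number of constraints has a smaller order of growth.

We also address the open question about $\epsilon_o$. It can be obtained from one linear program with $O(n)$ constraints and variables, with nothing solved in advance. On the other hand, both lower bounds apply even if we ask only for some positive number below $\epsilon_o$.

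The lower bounds are the main contribution, and we know of no earlier bounds of this kind. They differ from those in the theory of extended formulations (Yannakakis 1991), where the feasible region is fixed and an instance enters through the objective. Here the data may appear anywhere in the program.

## 2. Preliminaries

Fix a real number $M>1$. A *data set* $z=(\bar X,\bar Y)$ consists of an $m\times n$ input matrix and an $s\times n$ output matrix with real entries in $[1/M,M]$. Their columns are $X_j$ and $Y_j$. The assessed DMU is $(X_o,Y_o)=(X_n,Y_n)$. Until Section 5 we assume CRS and write
$$d=m+s\ge3,\qquad q=d-1 .$$
(For $m=s=1$ the second stage is redundant.) In asymptotic statements, $m$, $s$ and $M$ are fixed and $n\to\infty$.

With slacks $S=(S_X,S_Y)$, the output-oriented envelopment constraints are
$$\bar X\lambda+S_X=X_o,\qquad \bar Y\lambda-S_Y=\eta Y_o,\qquad \lambda,S\ge\mathbf 0. \tag{1}$$
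Let $\eta^*$ be the maximum of $\eta$ subject to (1), and let $\sigma^*$ be the maximum of $\mathbf 1^\top S$ subject to (1) and $\eta=\eta^*$. A solution attaining both is a *two-stage solution*. A number $\epsilon>0$ is an *effective value* if the program
$$\max\ \eta+\epsilon\,\mathbf 1^\top S\quad\text{subject to (1)} \tag{2}$$
has optimal solutions and all of them have $\eta=\eta^*$.

Denote $V=\{(u,v)\ge\mathbf 0:\bar X^\top v\ge\bar Y^\top u\}$. Podinovski and Bouzdine-Chameeva (2017, Theorem 1) prove that the effective values form the interval $(0,\epsilon_o)$, where $\epsilon_o=1/\varphi_o$ and
$$\varphi_o=\min\{Y_o^\top u:\ (u,v)\in V,\ \ u,v\ge\mathbf 1,\ \ X_o^\top v-\eta^*Y_o^\top u=\sigma^*\}. \tag{3}$$

## 3. Removing epsilon from the output-oriented CRS model

### 3.1. Exact and calibrating models

**Definition 1.** A *model of degree $D\ge1$ with $k$ constraints and $N$ variables* is a pair of dual programs
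$$\max\{c^\top x: Ax=b,\ x\ge\mathbf 0\},\qquad \min\{b^\top y: A^\top y\ge c\}, \tag{4}$$
which have optimal solutions for every data set $z$. Here $A$ is a $k\times N$ matrix, and the entries of $A$, $b$ and $c$ are real polynomials in $z$ of degree at most $D$. The polynomials may depend on $m,s,n$ and $M$ in any way.

**Definition 2.** A *readout* is a continuous real function $R(z,x,y)$, defined whenever $x$ and $y$ are optimal in (4) for the data set $z$. The model is

(i) *exact* if it has a readout that always equals $\sigma^*$;

(ii) *calibrating* if it has a readout that is always an effective value.

Exactness asks only for the sum of slacks. In particular, any model whose optimal solutions always contain a two-stage solution is exact.

Every linear program can be put in the first form in (4), with $k$ counting its constraints other than nonnegativity. A program in multiplier form with $k$ variables has the second form. Since a readout may use $y$, our lower bounds on $k$ also apply to the number of variables of such programs.

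### 3.2. Three constructions

The first construction is the standard primal–dual device:
$$\max\ \mathbf 1^\top S\quad\text{subject to (1)},\quad (u,v)\in V,\quad Y_o^\top u=1,\quad X_o^\top v=\eta. \tag{5}$$

**Proposition 1.** *Program (5) is an exact model of degree 1 with $n+d+2$ constraints and $O(n)$ variables.*

All proofs are collected in Appendix A.

Program (3) contains the product of $\eta^*$ and $Y_o^\top u$, so appending (5) to it does not give a linear program. A scaled copy of the envelopment constraints removes this product:
$$\begin{aligned}\min\quad&\varphi\\ \text{subject to}\quad&\text{the constraints of (5)},\\ &(u',v')\in V,\quad u',v'\ge\mathbf 1,\quad \varphi=Y_o^\top u',\\ &\bar X\lambda'\le\varphi X_o,\quad \bar Y\lambda'\ge\eta'Y_o,\quad\lambda'\ge\mathbf 0,\\ &X_o^\top v'\le\eta'+\mathbf 1^\top S.\end{aligned} \tag{6}$$

**Proposition 2.** *The optimal value of (6) is $1/\epsilon_o$. Hence (6), with readout $1/(2\varphi)$, is a calibrating model of degree 1 with $O(n)$ constraints and variables.*

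Program (6) needs no prior knowledge of $\eta^*$ or $\sigma^*$, although its constraints determine both implicitly.

The third construction offers the program a list of candidate values of $\epsilon$. Let $\Delta_0=1$, and let $\Delta_1,\dots,\Delta_L$ be all minors of orders $1,\dots,q$ of the $d\times n$ matrix formed by stacking $\bar X$ and $\bar Y$. Put $\Gamma=(d+1)!\,M^d$ and $\epsilon_i=(\Delta_i/\Gamma)^2$, and consider
$$\max\ \eta-\sum_{i=0}^L\epsilon_i^2\xi_i\quad\text{subject to (1)},\quad \mathbf 1^\top S+\sum_{i=0}^L\epsilon_i\xi_i=dM^3,\quad \xi\ge\mathbf 0. \tag{7}$$
The variable $\xi_i$ fills the gap between $\mathbf 1^\top S$ and $dM^3$ at the unit price $\epsilon_i$. If $\epsilon_i=0$, it cannot fill the gap at all. The program therefore selects the smallest *nonzero* candidate.

**Proposition 3.** *Program (7) is an exact and calibrating model of degree $4q$ with $d+1$ constraints and $O(n^q)$ variables.*

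### 3.3. Lower bounds

Programs (5) and (6) have many constraints, and program (7) has many variables. Neither feature can be avoided.

**Theorem 1.** *Every exact or calibrating model of degree 1 has $k\ge(n-3)/4$ constraints, whatever its number of variables.*

**Theorem 2.** *Every exact or calibrating model of degree $D$ with $k$ constraints and $N$ variables satisfies*
$$(2N+1)(2k+1)D\ \ge\ \left\lfloor\frac{n-1}{16\,qD\,(k+1)^4}\right\rfloor^{q}.$$

Together with Propositions 1–3, these theorems give the exact orders of growth.

**Corollary 1.** *The least number of constraints of an exact model of degree 1 is $\Theta(n)$. For fixed $k\ge d+1$ and $D\ge4q$, the least number of variables of an exact model of degree $D$ with at most $k$ constraints is $\Theta(n^q)$. The same is true of calibrating models.*

Both proofs start from ties in the first stage, at which $\sigma^*$ jumps and near which $\epsilon_o$ tends to zero. A model can reproduce this behaviour only if the nonnegative dependences among its columns change at the tie. We show that a small model cannot arrange such a change at every tie.

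**Remark 1.** Several programs solved independently of each other form one model, whose numbers of constraints and variables are the sums of theirs. The two-stage method escapes the lower bounds because it uses the result of one program as a coefficient of the next. For the same reason, polynomials cannot be replaced by arbitrary continuous functions in Definition 1: $\eta^*$ is such a function.

**Remark 2.** The range $[1/M,M]$ may be arbitrarily narrow, but the precision of the data must be unrestricted. If the number of decimal places is fixed, there are finitely many data sets and a constant $\epsilon$ serves them all.

## 4. The input-oriented CRS model

In the input orientation, the constraints are $\bar X\lambda+S_X=\theta X_o$ and $\bar Y\lambda-S_Y=Y_o$, with $\lambda,S\ge\mathbf 0$. The objective $\eta$ is replaced by $-\theta$ in the definitions and in (7).

In (5), the last two constraints become $X_o^\top v=1$ and $Y_o^\top u=\theta$. In (6), we put $\varphi=X_o^\top v'$ and replace the last two lines by
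$$\bar X\lambda'\le\theta'X_o,\quad \bar Y\lambda'\ge\varphi Y_o,\quad\lambda'\ge\mathbf 0,\quad \theta'-Y_o^\top u'\le\mathbf 1^\top S .$$

**Theorem 3.** *With these changes, Propositions 1–3, Theorems 1 and 2, and Corollary 1 hold in the input orientation.*

## 5. The VRS models

Under VRS we allow any $m,s\ge1$ and add the constraint $\mathbf 1^\top\lambda=1$. The multiplier constraints become $\bar X^\top v+\omega\mathbf 1\ge\bar Y^\top u$, with $\omega$ free.

In (5), the dual objective is now $X_o^\top v+\omega$ in the output orientation and $Y_o^\top u-\omega$ in the input orientation. In (6), we add $\omega'$ to the left side of the last inequality and require $\mathbf 1^\top\lambda'=\varphi$. In (7), a row of ones is appended to the data matrix.

**Theorem 4.** *With these changes, and with $d=m+s+1$ and $q=m+s$, Propositions 1–3, Theorems 1 and 2, and Corollary 1 hold under VRS in both orientations.*

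## 6. Example

Consider the output-oriented CRS model with $M=3$ and the data in Table 1, where $0\le\zeta<1/2$.

Table 1: DMUs in the example.

| DMU | Input | Output 1 | Output 2 |
|---|---|---|---|
| 1 | 1 | 2 | 2 |
| 2 | 1 | $2-\zeta$ | 3 |
| $o$ | 1 | 1 | 1 |

Here $\eta^*=2$ for all $\zeta$. If $\zeta>0$, the target is DMU 1, $\sigma^*=0$, and (3) gives $\epsilon_o=\zeta/(1+\zeta)$. If $\zeta=0$, the target is DMU 2, $\sigma^*=1$ and $\epsilon_o=1/2$. No constant $\epsilon$ is effective for all $\zeta$.

Both exact models reproduce this jump by letting a solution grow without bound as $\zeta\downarrow0$. In (5), the dual variable of the constraint $X_o^\top v=\eta$ has absolute value at least $1+1/\zeta$. In (7), the selected candidate is $(\zeta/648)^2$, and its variable equals $81\,(648/\zeta)^2$. At $\zeta=0$ this column vanishes, and the candidate $648^{-2}$ takes over.

## 7. Conclusion

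The parameter $\epsilon$ can be removed from radial DEA models. Within the class of Definitions 1 and 2, this has a definite cost. With affine coefficients, the number of constraints must be proportional to $n$. With bounded degree and a bounded number of constraints, the number of variables must grow as $n^{m+s-1}$ under CRS (for $m+s\ge3$) and as $n^{m+s}$ under VRS. Finding any effective value has the same cost, in contrast to finding a value that only keeps the single-stage program bounded.

Two questions remain open. The best constant in Theorem 1 lies between $1/4$ and $1$. Also, Theorem 2 is sharp in order for fixed $k$ and $D$, but we do not know the exact trade-off when $k$ grows with $n$.

## Appendix A. Proofs

**Proof of Proposition 1.** By duality, $\eta^*=\min\{X_o^\top v:(u,v)\in V,\ Y_o^\top u=1\}$. Hence a solution of (1) extends to a feasible solution of (5) if and only if $\eta=\eta^*$. $\square$

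**Proof of Proposition 2.** Let $(u',v')\in V$ with $u',v'\ge\mathbf 1$, and let $\varphi=Y_o^\top u'$. Any two-stage solution gives
$$X_o^\top v'-\eta^*\varphi=\lambda^\top(\bar X^\top v'-\bar Y^\top u')+S_X^\top v'+S_Y^\top u'\ge\sigma^*.$$
The other constraints of (6) allow $\eta'+\mathbf 1^\top S$ to reach $\varphi\eta^*+\sigma^*$ and no more. Therefore $(u',v')$ extends to a feasible solution of (6) if and only if it is feasible in (3). $\square$

**Proof of Proposition 3.** We use conformal decomposition (Rockafellar 1969). Every vector in a subspace is a sum of vectors of minimal nonempty support in that subspace, whose nonzero entries agree in sign with the given vector.

Let $\epsilon$ be the smallest positive $\epsilon_i$. Decompose the difference between a solution of (1) and a two-stage solution. Each summand $h=(h_\eta,h_\lambda,h_S)$ can be added to the two-stage solution without violating (1). Hence $h_\eta\le0$, and $\mathbf 1^\top h_S\le0$ if $h_\eta=0$.

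Suppose that $h_\eta<0$ and $\mathbf 1^\top h_S>0$. The columns of (1) in the support of $h$, other than that of $\eta$, are independent and include a slack column. Extend them to a basis that avoids the column of $\eta$. This basis contains at most $q$ DMU columns, so its determinant is $\pm\Delta_i\ne0$ for some $i$. Cramer's rule and the inequalities $\epsilon\le\epsilon_i\le|\Delta_i|/\Gamma$ give
$$\mathbf 1^\top h_S\le d\cdot d!\,M^d\,|h_\eta|/|\Delta_i|<|h_\eta|/\epsilon .$$
Thus every summand has $h_\eta+\epsilon\mathbf 1^\top h_S\le0$, with strict inequality if $h_\eta<0$. It follows that $\epsilon$ is effective.

In a two-stage solution, $\mathbf 1^\top\lambda\le M^2$, and so $\sigma^*<dM^3$. Optimizing over $\xi$ turns (7) into the maximization of $\eta-\epsilon(dM^3-\mathbf 1^\top S)$ subject to (1) and $\mathbf 1^\top S\le dM^3$. Its optimal solutions are therefore the two-stage solutions. The required readouts are $\mathbf 1^\top S=\sigma^*$ and $\sum\epsilon_i^2\xi_i/\sum\epsilon_i\xi_i=\epsilon$. $\square$

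We turn to the lower bounds. Given a model, put $K=2k+1$ and form the $K\times(2N+1)$ matrix
$$G(z)=\begin{pmatrix}A&-b&0\\0&0&A\\0&0&c^\top\end{pmatrix}.$$
Let $I(z)$ be the set of columns that have a positive coefficient in some nonnegative vector of $\ker G(z)$. Let $\ell(z)$ be the rank of these columns. Two elementary facts will be used.

(a) Some nonnegative vector of the kernel has support exactly $I$. Consequently, $I$ contains every column in the span of its members.

(b) By conformal decomposition, $I$ is the union of the *positive circuits*: the minimal dependent sets of columns whose dependence has positive coefficients. A positive circuit $C$ is certified by the vanishing of its minors of order $|C|$, together with the signs of $|C|$ nonzero minors of order $|C|-1$, which give the coefficients by Cramer's rule. In particular, the signs of the minors of $G$ determine $I$ and $\ell$.

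Call a sequence of data sets $z^\nu\to z^*$ *critical* if $\limsup\sigma^*(z^\nu)<\sigma^*(z^*)$ and $\epsilon_o(z^\nu)\to0$. The next lemma is a constant-rank stability argument of the kind found in Dantzig et al. (1967) and Wets (1985).

**Lemma 1.** *For an exact or calibrating model, no critical sequence has $I(z^\nu)=I(z^*)$ and $\ell(z^\nu)=\ell(z^*)$ for all large $\nu$.*

**Proof of Lemma 1.** Suppose that one does. It suffices to find bounded optimal pairs $(x^\nu,y^\nu)$. A subsequence then converges to an optimal pair at $z^*$, and the readout converges to its value there. For an exact model, this contradicts the jump of $\sigma^*$. For a calibrating model, the limit is positive, which contradicts $\epsilon_o(z^\nu)\to0$.

Write $\psi=A^\top y-c$ for dual slacks. Let $P$ be the set of indices $i$ such that $x_i>0$ for some feasible $x$. Let $E$ be the set of indices such that $\psi_i=0$ for every feasible $y$. Both programs are feasible, so by Farkas' lemma $I$ consists of $P$ and the column $-b$ in the first block of $G$, and of $E$ in the second. Moreover, $\ell=\operatorname{rank}A_P+\operatorname{rank}A_E$. Rank is lower semicontinuous, so for large $\nu$ the sets $P$ and $E$, and both ranks, are the same as at $z^*$.

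If matrices converge and all have the rank of their limit, their pseudoinverses converge (Stewart 1969). For solvable linear systems with such matrices, this has two consequences. Bounded right-hand sides admit bounded solutions. If the right-hand sides converge, every solution of the limit system is a limit of solutions.

At $z^*$ choose four vectors:

- a feasible $\bar x$ with support $P$;
- a feasible $\bar y$ whose slack $\bar\psi$ is positive outside $E$;
- a vector $\hat x\ge\mathbf 0$ with support $E$ and $A\hat x=\mathbf 0$;
- a vector $\hat y$ such that $A^\top\hat y$ is zero on $P$ and positive elsewhere.

The last exists by Farkas' lemma. By the preceding paragraph, these vectors are limits of vectors $\bar x^\nu,\bar y^\nu,\hat x^\nu,\hat y^\nu$ with the same properties at $z^\nu$.

Take any optimal pair at $z^\nu$, and omit the index $\nu$. Strong duality gives
$$\bar\psi^\top x+\psi^\top\bar x=b^\top\bar y-c^\top\bar x,$$
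and the right side is bounded. Hence $x$ is bounded outside $E$, and $\psi$ is bounded on $P$.

It follows that $A_Ex_E$ is bounded, so $A_Ex_E=A_Ex'$ for a bounded $x'$. Replace $x_E$ by $x'+\Lambda\hat x_E$, where $\Lambda$ is a large constant. Likewise, $A_P^\top y=A_P^\top y'$ for a bounded $y'$, and we replace $y$ by $y'+\Lambda\hat y$. The new vectors are bounded and feasible. The first change affects only $E$, where all dual slacks vanish. The second leaves the slacks unchanged on $P$, which contains the support of every feasible $x$. Complementary slackness is therefore preserved, and the new pair is optimal. $\square$

From now on we fix $(X_o,Y_o)=(\mathbf 1,\mathbf 1)$ and describe DMU $j$ by $g_j=(\mathbf 1-X_j,\,Y_j-\mathbf 1)$. Put $e=(\mathbf 0,\mathbf 1)$, $f=(\mathbf 1,-\mathbf 1)$ and $\beta=\eta-1$. The equations in (1) become
$$S=\sum_j\lambda_jg_j-\beta e+\Big(1-\sum_j\lambda_j\Big)f. \tag{A.1}$$
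Since $m+s\ge3$, we can single out one coordinate $p$ so that the others include an input and an output. Let $w_0$ be the unit vector of coordinate $p$.

**Proof of Theorem 1.** Fix small distinct positive numbers $\gamma_1,\dots,\gamma_{n-1}$, and let $\gamma_n=t_n=0$. For $t\in\mathbb R^{n-1}$ near zero, consider the data $g_j=t_je+\gamma_jw_0$. An input other than $p$ gives $\sum\lambda_j\le1$. An output other than $p$ gives $\eta\le\sum\lambda_j(1+t_j)$. Hence $\eta^*=1+\max_jt_j$, attained exactly by the convex combinations of the maximizing DMUs, and
$$\sigma^*=\max\{\gamma_j:\ t_j=\max_it_i\}. \tag{A.2}$$

The maximum of $|I(t)|$ over the cube $\|t\|_\infty\le\rho$ is an integer and is nondecreasing in $\rho$. Choose $\rho>0$ so small that this maximum is the same for $\rho$ and $10\rho$. Let $t^0$ attain it in the smaller cube, and let $x^0\ge\mathbf 0$ be a vector in $\ker G(t^0)$ with support $I=I(t^0)$. Because $D=1$, the set
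$$W=\{t:G(t)x^0=\mathbf 0\}$$
is an affine subspace through $t^0$, of dimension at least $n-1-K$. On $W$ we have $I(t)\supseteq I$. By maximality, $I(t)=I$ on the part of $W$ in the larger cube.

Suppose that $k<(n-3)/4$, so that $\dim W>K$. Let $\Phi$ be a minor of the columns $I$ that has the largest order among those not identically zero on $W$. (If these columns vanish on $W$, let $\Phi=1$.) Then $\deg\Phi\le K$, and the columns $I$ have constant rank on $\{t\in W:\Phi(t)\neq0\}$.

Call a hyperplane of $W$ a *tie* if it has the form $\{t\in W:t_i=t_j\}$. The polynomial $\Phi$ vanishes identically on at most $K$ ties. So $W$ has a direction $\bar t$, with $\|\bar t\|_\infty=1$, parallel to all of them. On any other tie, the zeros of $\Phi$ have codimension at least two in $W$. Thus almost every line in $W$ with direction $\bar t$ meets ties only at points where $\Phi\ne0$.

Take such a line through a point $t^1$ with $\|t^1\|_\infty\le2\rho$. The segment $t^1+\alpha\bar t$, $|\alpha|\le7\rho$, lies in the larger cube. The function $\max_jt_j$ is at most $2\rho$ at its midpoint, at least $5\rho$ at one end, and at least $t_n=0$ at the other. This function is therefore not affine on the segment, and so (A.2) is not constant there.

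On the segment, (A.2) is an upper semicontinuous step function. Hence the segment contains points $t^\nu\to t^*$ such that $\sigma^*(t^\nu)=\gamma_j<\gamma_i=\sigma^*(t^*)$ for fixed $i$ and $j$. We have $t_j^\nu>t_i^\nu$ and $t_j^*=t_i^*$. Comparing DMUs $i$ and $j$ in (2) gives
$$\epsilon_o(t^\nu)\le\frac{t_j^\nu-t_i^\nu}{\gamma_i-\gamma_j}\to0,$$
so the sequence is critical. Since $t^*$ lies on a tie, $\Phi(t^*)\ne0$. Both $I$ and $\ell$ are therefore constant on the segment near $t^*$, contrary to Lemma 1. $\square$

Theorem 2 needs ties that involve $q$ DMUs. Choose $\pi^0\in\mathbb R^{m+s}$, zero at $p$ and positive elsewhere, whose input entries and output entries each sum to 1. Then $e^\top\pi^0=1$ and $f^\top\pi^0=0$. Let $\hat e$ and $\hat f$ be $e$ and $f$ with entry $p$ set to zero. Extend $\hat f$ to a basis $\hat f,w_1,\dots,w_{q-2}$ of the space of vectors that are zero at $p$ and orthogonal to $\pi^0$. Adding $\hat e$ gives a basis of all vectors that are zero at $p$. Put $w_{q-1}=-(w_1+\dots+w_{q-2})$.

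**Lemma 2.** *There is $\kappa>0$, depending only on $m$ and $s$, with the following property. Let $z^*$ have all entries in $(1/M,M)$, let $0<\delta<\kappa$, and let $J_0,\dots,J_{q-1}$ be disjoint sets of DMUs such that*
$$g_j=\delta\big((1+t_j)e+w_a\big)\qquad(j\in J_a), \tag{A.3}$$
*where $|t_j|<\kappa$. Suppose that all other DMUs have $g_j\le\kappa\delta\mathbf 1$, that $t_j$ has a unique maximizer $j_a$ in each $J_a$, and that*
$$(q-1)\,t_{j_0}=t_{j_1}+\dots+t_{j_{q-1}}. \tag{A.4}$$
*Then replacing $g_{j_0}$ by $g_{j_0}-e/\nu$, for large $\nu$, gives a critical sequence $z^\nu\to z^*$.*

**Proof of Lemma 2.** Put $\beta^*=\delta(1+t_{j_0})$, and define $\pi$ by
$$\pi_p=0,\quad \pi^\top e=1,\quad\pi^\top f=\beta^*,\quad \pi^\top w_a=t_{j_0}-t_{j_a}\quad(1\le a\le q-2).$$
The last equation also holds for $a=0$ and, by (A.4), for $a=q-1$. If $\kappa<1/4$ is small enough, $\pi$ is close to $\pi^0$. It is then positive outside $p$, and its entries sum to less than 3.

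At $z^*$ we have $\pi^\top g_j=\beta^*+\delta(t_j-t_{j_a})$ for $j\in J_a$. For the other DMUs, $\pi^\top g_j\le3\kappa\delta<\beta^*$. Passing to $z^\nu$ lowers $\pi^\top g_{j_0}$. By (A.1), for $z^*$ and for each $z^\nu$,
$$\beta^*-\beta=\pi^\top S+\sum_j\lambda_j(\beta^*-\pi^\top g_j)\ge0. \tag{A.5}$$
The average of DMUs $j_1,\dots,j_{q-1}$ attains $\beta=\beta^*$. Thus $\eta^*=1+\beta^*$ for all these data sets.

At $z^*$, DMU $j_0$ attains $\beta^*$ with $S=\delta w_0$, so $\sigma^*(z^*)\ge\delta$. At $z^\nu$, (A.5) shows that a solution with $\beta=\beta^*$ uses only $j_1,\dots,j_{q-1}$ and has no slack outside $p$. By (A.1), $S$ is a combination of $e,f,w_1,\dots,w_{q-2}$. These vectors are independent outside $p$, so $S=\mathbf 0$ and $\sigma^*(z^\nu)=0$. Finally, DMU $j_0$ attains $\beta^*-1/\nu$ at $z^\nu$ with total slack $\delta$. Hence $\epsilon_o(z^\nu)\le1/(\nu\delta)$. $\square$

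**Proof of Theorem 2.** Put
$$r=(K^2+K+1)KD,\qquad T=(K+1)(r+1)\le16D(k+1)^4,$$
and let $\mu$ be the integer part in the statement. Suppose that $(2N+1)KD<\mu^q$. Among DMUs $1,\dots,n-1$, choose $T$ disjoint *blocks* of $q\mu$ DMUs each. Set $g_j=\mathbf 0$ outside the blocks.

*Step 1: Formal data.* A *formal data set* consists of an ordered finite list of indeterminates $\zeta_1\ll\zeta_2\ll\cdots$ and of vectors $g_j$ whose entries are homogeneous real linear forms in them. The *leading term* of a nonzero polynomial is the term with the lexicographically smallest exponent vector, where the exponent of the smallest indeterminate is compared first. The *formal sign* of the polynomial is the sign of its leading coefficient.

Any finite family of polynomials takes its formal signs at some positive real point. Indeed, by induction we can fix $\zeta_2,\zeta_3,\dots$ so that, in each polynomial, the coefficient of the lowest power of $\zeta_1$ has its formal sign. Every small enough $\zeta_1>0$ then works. By (b), the formal signs of the minors of $G$ therefore define $I$ and $\ell$ for formal data, and (a) and (b) remain true.

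Call a block *unused* if each entry of each of its vectors $g_j$ is the negative of an indeterminate that appears nowhere else. A formal data set has *level $i$*, where $0\le i\le T$, if two conditions hold:

- blocks $i+1,\dots,T$ are unused;
- the indeterminates of blocks $1,\dots,i$ are the smallest, followed by those of block $i+1$, then those of block $i+2$, and so on.

A formal data set of level $i$ also has every higher level. So the maximum $\ell_i$ of $\ell$ at level $i$ is nondecreasing in $i$, and it lies between $0$ and $K$. By the choice of $T$, there is an $i$ with $\ell_i=\ell_{i+r+1}$.

*Step 2: A block that can be changed freely.* Take $Z$ of level $i$ with $\ell(Z)=\ell_i$, and let $B\subseteq I(Z)$ be an independent set of $\ell_i$ columns. Choose one nonzero minor that certifies the independence of $B$. For each column of $B$, choose a positive circuit containing it, and the at most $K+1$ nonzero minors that certify this circuit in (b).

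We have chosen at most $K^2+K+1$ minors, each of degree at most $KD$. Their leading terms involve at most $r$ indeterminates in total. Hence some block $h$, with $i<h\le i+r+1$, contributes no indeterminate to any of these leading terms.

Divide block $h$ into sets $J_0,\dots,J_{q-1}$ of size $\mu$. For $t\in\mathbb R^{q\mu}$, obtain $Z(t)$ from $Z$ by giving this block the data (A.3). Here $\delta$ is a new indeterminate, which takes the place of the block's old indeterminates in the order. For $j\in J_0$, obtain $Z(t,j)$ from $Z(t)$ by subtracting $\zeta_0e$ from $g_j$, where $\zeta_0$ is a new smallest indeterminate. Both formal data sets have level $h$.

They arise from $Z$ by substitution, so zero minors remain zero. The chosen minors keep their leading terms. To see this, note that terms free of block $h$ are unchanged. Any other term becomes a sum of terms of two kinds. Those of the first kind contain $\zeta_0$. Those of the second kind contain $\delta$ and keep their old exponents of all indeterminates smaller than $\delta$. Both kinds come lexicographically after the old leading term.

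Thus $B$ remains independent and contained in $I$. Since $\ell_h=\ell_i$, both $Z(t)$ and $Z(t,j)$ have $\ell=\ell_i$. By (a), in each of them $I$ is exactly the set of columns in the span of $B$.

*Step 3: A tie at which nothing changes.* For each column outside $B$, consider the minors of order $\ell_i+1$ formed by this column and $B$ at $Z(t)$. They are polynomials in the indeterminates, whose coefficients are polynomials in $t$ of degree at most $KD$. If one of these coefficients is not identically zero, select it and call the column *outer*. The product $\Phi(t)$ of the selected coefficients is nonzero, and
$$\deg\Phi\le(2N+1)KD<\mu^q .$$

The $\mu^q$ choices of $j_a\in J_a$ give $\mu^q$ distinct hyperplanes (A.4). On one of them, $\Phi$ does not vanish identically. The conditions on $t$ in Lemma 2 define a nonempty relatively open subset of this hyperplane. Fix $t$ in this subset with $\Phi(t)\ne0$.

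The outer columns lie outside the span of $B$ at $Z(t)$. They also do so at $Z(t,j_0)$, which reduces to $Z(t)$ when $\zeta_0=0$. For the remaining columns, the minors vanish identically in $t$. They therefore vanish at $Z(t,j_0)$ too, since this is $Z(t)$ with $t_{j_0}$ replaced by $t_{j_0}-\zeta_0/\delta$. So $Z(t)$ and $Z(t,j_0)$ have the same $I$ and the same $\ell$.

*Step 4: Return to real data.* At $Z(t)$, the following inequalities hold formally: $\delta<\kappa$, all data lie in $(1/M,M)$, and $g_j\le\kappa\delta\mathbf 1$ outside block $h$. The last holds because earlier blocks involve only indeterminates smaller than $\delta$, and later blocks have negative entries.

Give positive real values to all indeterminates except $\zeta_0$ so that these inequalities hold. As in Step 1, we can also ensure that all minors take their formal signs at $Z(t)$, and at $Z(t,j_0)$ for every small $\zeta_0>0$. By Lemma 2, setting $\zeta_0=1/\nu$ gives a critical sequence. Its terms have the same $I$ and $\ell$ as its limit, contrary to Lemma 1. $\square$

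**Proof of Theorem 3.** The proofs of Propositions 1–3 apply with $-\theta$ in place of $\eta$. For Proposition 2, (3) is replaced by its input-oriented form (Podinovski and Bouzdine-Chameeva 2017, Theorem 2), which has objective $X_o^\top v$ and equality $\theta^*X_o^\top v-Y_o^\top u=\sigma^*$. The least feasible $\theta'$ is $\varphi\theta^*$.

For the lower bounds, put $e=(\mathbf 1,\mathbf 0)$ and $\beta=1-\theta$. Then (A.1) still holds. Formula (A.2) now follows from $\sum\lambda_j\ge1$ and $\theta\ge\sum\lambda_j(1-t_j)$. The remaining arguments use the orientation only through (A.1). $\square$

**Proof of Theorem 4.** The proofs of Propositions 1 and 2 use the VRS dual. The VRS form of (3), in either orientation, adds $\omega$ to the left side of the equality (Podinovski and Bouzdine-Chameeva 2017, Section 5). In Proposition 3, a basis now has $m+s+1$ columns, of which at most $q=m+s$ are DMU columns.

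For the lower bounds, the last term of (A.1) vanishes. Let $p$ be any coordinate with $e_p=0$. Formula (A.2) follows from $\beta\le\sum\lambda_jt_j$.

For Lemma 2, take $\pi^0$ zero at $p$ and positive elsewhere, with $e^\top\pi^0=1$ and entries summing to at most 2. Let $w_1,\dots,w_{q-2}$ be a basis of the vectors that are zero at $p$ and orthogonal to $\pi^0$. This space has dimension $m+s-2=q-2$. Omit $f$ throughout, including the condition on $\pi^\top f$. Identity (A.5) holds because $\sum\lambda_j=1$, and the rest of the proofs is unchanged. $\square$
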